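# Global uniqueness and the onset of spurious solutions for the finite difference approximation of $x''+x^p=0$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the central difference scheme on a uniform mesh with $N$ subintervals for $x''+x^p=0$, $x(0)=x(1)=0$, $p>1$, a standard test for Newton-like iterations under a Hölder condition. The scheme has exactly one positive solution for every $N$ if and only if $p\le3$. In this range a normalized iteration finds it from every nonzero nonnegative starting vector. As $N\to\infty$, uniqueness is lost at
$$p=\frac{\pi^2N}{\log N+2\log\log N+C+o(1)},$$
where $C$ depends only on the parity of $N$. For $p=o(N)$, the number of positive solutions is asymptotic to a constant multiple of $N^3p^{-2}e^{-\pi^2N/p}$ whenever this quantity tends to infinity.

**Keywords:** Nonlinear equations; Uniqueness domain; Global convergence; Boundary value problem; Spurious solutions; Exponentially small splitting.

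**Mathematics Subject Classification:** 65H10, 65L12, 39A27, 37J40

## 1. Introduction

A semilocal convergence theorem for an equation $G(x)=0$ provides a ball that contains a solution and a ball in which that solution is unique. Such theorems are compared through these radii, but they say nothing about what lies outside the balls. This matters when $G$ discretizes a differential equation, since the discrete problem may have more solutions than the continuous one.

Consider the problem
$$x''+x^p=0,\qquad x(0)=x(1)=0,\qquad p>1, \tag{1.1}$$
which has exactly one positive solution. Central differences with $h=1/N$ give
$$-x_{i-1}+2x_i-x_{i+1}=h^2x_i^p,\qquad 0<i<N,\qquad x_0=x_N=0. \tag{1.2}$$
After multiplying $x$ by $h^{2/(p-1)}$, this becomes
$$G(x)=Hx-x^p=0,\qquad x\ge0, \tag{1.3}$$
where $H=\operatorname{tridiag}(-1,2,-1)$ and powers act componentwise. The matrix $K=H^{-1}$ has entries $\min(i,k)(N-\max(i,k))/N$, so every nonzero solution is positive. Let $Z(N,p)$ be the number of positive solutions.

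For $p=1+q$ with $0<q\le1$, the derivative $G'$ satisfies a Hölder condition. Ezquerro, Hernández and Salanova [2] and Singh, Gupta, Martínez and Hueso [1] used (1.2) to test their semilocal theorems, and obtained uniqueness balls for $N=10$, $q=1/2$. Allgower [3] studied the discretization of (1.1), and Beyn and Lorenz [4] showed that spurious positive solutions occur on a fixed mesh when the nonlinearity grows fast enough; see also [5]. Approximate symmetry of discrete solutions is treated in [6], and mesh-independent bounds in [7]. The connection between discretization and the splitting of invariant curves appears in [8, 9]. To our knowledge, neither the exact range of mesh-independent uniqueness nor the asymptotic location of its failure has been determined. Two examples show that some restriction on $p$ is needed.

**Example 1.1.** *For $N=3$, the positive solution is unique if and only if $p\le3$.*

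The equations are $x_1+x_2=x_1^p+x_2^p$ and $3(x_1-x_2)=x_1^p-x_2^p$. With $x_1/x_2=e^{2\theta}$, the solutions correspond to the roots of $\tanh p\theta=3\tanh\theta$. For $p\le3$, concavity leaves only $\theta=0$. For $p>3$, the intermediate value theorem gives two more roots.

**Example 1.2.** *If $p\ge7N$, then $Z(N,p)\ge\lfloor N/3\rfloor$.*

Fix $j\in[N/3,2N/3]$, and consider the convex set of vectors with $x_j=1$ and $0\le x_i\le1-|i-j|/(2N)$. On this set $\sum_{i\ne j}x_i^p<1/12$. Hence $y=Kx^p$ satisfies $y_j-y_i\ge|i-j|/4$ and $y_j\le N/2$, so $x\mapsto y/y_j$ maps the set into itself. A Brouwer fixed point, rescaled, solves (1.3) and has its strict maximum at $j$.

In this paper we prove that $Z(N,p)=1$ for all $N$ exactly when $p\le3$. This covers the whole Hölder range of [1, 2] and replaces their uniqueness balls by the positive cone. We then show that, for large $N$, uniqueness fails at $p\sim\pi^2N/\log N$. We find the next two terms of this threshold and count the solutions asymptotically when $p=o(N)$.

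At the threshold, the region where the solution of (1.1) bends contains of the order of $\log N$ mesh points. The extra solutions come from an effect that is exponentially small in this number. To measure it we use the complex matching method of Lazutkin [10] and Gelfreich [11]. The use of the Borel transform and of positivity to study the resulting constant goes back to [12, 13, 14]. All the estimates that we need are proved below.

Section 2 contains the uniqueness and global convergence results. Section 3 treats the recurrence obtained as $p\to\infty$. Section 4 counts the solutions, and Section 5 gives the conclusions.

## 2. Global uniqueness and convergence

Let $x$ be a positive solution, and let $\mu_1<\mu_2<\cdots$ be the eigenvalues of
$$H\varphi=\mu\operatorname{diag}(x^{p-1})\varphi .$$
Since $x$ is a positive eigenvector, $\mu_1=1$. We first bound $x$, then bound $\mu_2$, and finally derive uniqueness from $\mu_2>p$.

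### 2.1. Properties of positive solutions

**Lemma 2.1.** *Let $x_j=\max_ix_i$, $t=x_j^{p-1}$ and $r=x_1/x_j$. Then*

*(i) $t\le2/3$ if $p\le3$ and $N\ge5$;*

*(ii) $t\ge8/N^2$, and $t\le8(p+2)/N^2$ if $N\ge4(p+2)$;*

*(iii) $1/N\le r\le t+\sqrt{2t/(p+1)}$.*

*Proof.* The sequence $x_i$ is concave, so it lies above the tent with vertex $(j,x_j)$. Put $n=\max(j,N-j)$ and $S(k)=\sum_{i=1}^{k-1}(i/k)^{p+1}$. Summing (1.3) twice over the longer side of $j$ gives
$$\frac1t\ge\sum_{k=1}^{n-1}(n-k)\Big(1-\frac kn\Big)^p=nS(n), \tag{2.1}$$
and this expression increases with $n$. The $j$-th component of $x=Kx^p$ gives
$$\frac1t\ge\frac{j(N-j)}N\big(1+S(j)+S(N-j)\big). \tag{2.2}$$

Let $p\le3$ and $N\ge5$. If $n\ge4$, then (2.1) gives $1/t\ge98/64>3/2$. Otherwise the two sides have lengths $2,3$ or $3,3$, and (2.2) gives $1/t\ge\frac65(1+\frac1{16}+\frac{17}{81})>\frac32$. This proves (i).

The row sums of $K$ are at most $N^2/8$. Also,
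$$nS(n)\ge\frac{n^2(1-1/n)^{p+2}}{p+2}\ge\frac{n(n-p-2)}{p+2}.$$
These two facts prove (ii).

Put $d_i=x_{i+1}-x_i$ and $d_{-1}=d_0$. Then $d_{i-1}d_i-d_id_{i+1}=d_i(x_i^p+x_{i+1}^p)$. Since $d_{j-1}d_j\le0$, summation over $0\le i<j$ gives
$$x_1^2\le2\sum d_ix_i^p+\sum d_i(x_{i+1}^p-x_i^p)\le\frac{2x_j^{p+1}}{p+1}+x_1x_j^p .$$
Thus $r^2\le2t/(p+1)+rt$, which gives the upper bound in (iii). The lower bound follows from concavity. $\square$

### 2.2. A recurrence relation

For (1.1), the function $z=xx'$ satisfies $-z''=(p+3)x^{p-1}z$. A discrete form of this identity gives the following bound.

**Lemma 2.2.** *If $N\ge3$, then $t<2$ and $\mu_2\ge2+(p+1)(1-t/2)^p$.*

*Proof.* The $j$-th equation gives $t<2$. Put $z_i=x_i(x_{i+1}-x_{i-1})$ and $z_0=z_N=0$. By (1.3),
$$z_{i\pm1}=\pm x_{i\pm1}\,(2x_{i\pm1}-2x_i-x_{i\pm1}^p).$$
Therefore
$$(Hz)_i=2x_i^p(x_{i+1}-x_{i-1})+x_{i+1}^{p+1}-x_{i-1}^{p+1}=m_ix_i^{p-1}z_i,$$
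where, by Jensen's inequality,
$$m_i=2+\frac{p+1}{x_i^p}\int_0^1\big(\xi x_{i+1}+(1-\xi)x_{i-1}\big)^pd\xi\ \ge\ 2+(p+1)\Big(1-\frac t2\Big)^p .$$
The numbers $x_{i+1}-x_{i-1}$ decrease strictly from a positive to a negative value, so $z$ changes sign exactly once.

For $H$ with a positive diagonal weight, the $k$-th eigenvector has exactly $k-1$ sign changes [15]. Hence $1$ is the second eigenvalue for the weight $m_ix_i^{p-1}$. The min-max principle gives $\mu_2\ge\min_i m_i$. $\square$

### 2.3. Uniqueness and convergence theorems

Let $\Sigma=\{x\ge0:\|x\|_{p+1}=1\}$ and $\Phi(x)=Kx^p/\|Kx^p\|_{p+1}$. After rescaling, the fixed points of $\Phi$ in $\Sigma$ are exactly the positive solutions of (1.3).

**Theorem 2.1.** *Let $p>1$. Then $Z(N,p)=1$ for all $N\ge2$ if and only if $p\le3$. For $p>3$, uniqueness holds whenever $N^2\ge15p^3$. In all these cases $G'$ is invertible at the positive solution, except when $N=p=3$.*

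*Proof.* The case $N=2$ is immediate. The case $N=3$ and the necessity of $p\le3$ follow from Example 1.1; the symmetric solution there is $(1,1)$, with $\mu_2=3$. For $N\ge4$ we show that every positive solution has $\mu_2>p$.

For $p\le2$ this follows from Lemma 2.2. For $2<p\le3$ and $N\ge5$, the two lemmas give $\mu_2\ge2+\frac8{27}(p+1)>p$. For $p>3$ and $N^2\ge15p^3$, we have $N\ge4(p+2)$, and Bernoulli's inequality gives
$$\mu_2\ge p+3-4p(p+1)(p+2)/N^2>p .$$

There remains $N=4$ with $2<p\le3$. Suppose that $x_1^{p-1}\ge2/3$. Then $\rho=x_2/x_1=2-x_1^{p-1}$ lies in $[2/3,4/3]$, the lower bound coming from concavity. Since $x_3>x_2/2$, the middle equation gives
$$(2-\rho)\rho^{p-1}+1/\rho<3/2 .$$
However, the left side is at least $16/27+1$ for $\rho\le1$, and at least $8/9+3/4$ for $\rho\ge1$. Hence $x_1^{p-1}<2/3$, and likewise $x_3^{p-1}<2/3$. Restricting the Rayleigh quotient to vectors with zero middle component gives $\mu_2>3$.

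Now $\Phi$ maps the topological simplex $\Sigma$ into its relative interior. At a fixed point its derivative has the eigenvalues $p/\mu_k\in(0,1)$, $k\ge2$. Thus every fixed point is isolated and has index $1$. The indices sum to $1$, so there is exactly one fixed point. Finally, $\mu_1<p<\mu_2$ implies that $G'$ is invertible there. $\square$

The iteration of $\Phi$ is a nonlinear power method in the sense of Boyd [16]. Uniqueness makes it globally convergent.

**Theorem 2.2.** *Suppose that $Z(N,p)=1$, with positive solution $x^*$, and put $Q(x)=\langle Kx^p,x^p\rangle$. For every nonzero $x^{(0)}\ge0$, the iterates $x^{(k+1)}=\Phi(x^{(k)})$ satisfy*
$$Q(x^{(k)})^{-1/(p-1)}x^{(k)}\to x^* .$$

*Proof.* For $x\in\Sigma$ and $y=\Phi(x)$, the inequalities of Hölder and Cauchy–Schwarz give
$$Q(x)\le\|Kx^p\|_{p+1}=\langle Kx^p,y^p\rangle\le Q(x)^{1/2}Q(y)^{1/2}.$$
The first inequality is strict unless $y=x$. So $Q$ increases along the iterates, and every limit point is a fixed point of $\Phi$. There is only one, and it satisfies $Kx^p=Q(x)x$. $\square$

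When $G'(x^*)$ is invertible, these rescaled iterates enter the local convergence ball of Newton's method, or of the iteration in [1], after finitely many steps.

### 2.4. Numerical example

**Example 2.1.** *Consider (1.2) with $N=10$ and $p=3/2$.*

The starting vector in [1, Example 2.3] has maximum norm $115.363$. The uniqueness radius obtained there is $13.99678$, against $3.51756$ in [2]. By Theorem 2.1 the only other solution is $0$, so the largest possible radius is $115.363$. Moreover, (2.1) gives $t\le0.207$, and so $\mu_2\ge4.12$. The asymptotic convergence factor $p/\mu_2$ of $\Phi$ is below $0.37$.

## 3. The limiting recurrence

Write $\delta^2W(s)=W(s+1)-2W(s)+W(s-1)$. For large $p$, the peak of a solution of (1.3) is governed by
$$\delta^2W=-e^W. \tag{3.1}$$
A real solution of $W''=-e^W$ that arrives with slope $a$ leaves with slope $-a$. In this section we determine how (3.1) departs from this rule.

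### 3.1. Properties of the function $W_a$

**Lemma 3.1.** *Let $a>0$.*

*(i) Equation (3.1) has an entire solution $W=W_a$ with $W(s)=as+\log(2a^2)+O(e^{a\operatorname{Re}s})$ as $\operatorname{Re}s\to-\infty$.*

*(ii) For each $s$, the sequence $W(s+n)$ is the only solution of the recurrence whose difference from $a(s+n)+\log(2a^2)$ tends to $0$ as $n\to-\infty$. In particular, $W$ is real on $\mathbb R$ and $W(s+2\pi i/a)=W(s)+2\pi i$.*

*(iii) For real $s$, the increments of $W(s+n)$ tend to a limit $-b(a,s)<0$ as $n\to+\infty$. The function $b$ is continuous and $1$-periodic in $s$, and $b(a,s)=a$ for some $s$.*

*Proof.* On a half-plane far to the left, solve
$$W(s)=as+\log(2a^2)-\sum_{k\ge1}ke^{W(s-k)}$$
by contraction, and continue the solution by (3.1). The same contraction gives (ii).

For real $s$, the sequence $W(s+n)$ is concave, and by (3.1) it cannot be nondecreasing forever. So $b=-a+\sum_ne^{W(s+n)}$ converges locally uniformly in $(a,s)$ and is positive. The function $W(s)-W(s-1)$ changes sign, hence vanishes somewhere. At such a point the sequence is symmetric, and $b=a$. $\square$

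The next argument adapts an idea of Ushiki [17].

**Lemma 3.2.** *For every $a>0$ there is a real $s$ with $b(a,s)\ne a$.*

*Proof.* Suppose not. Then $W(s+n)+an$ converges locally uniformly for real $s$. Applying Lemma 3.1(ii) to the reversed sequence, we get $W(s+n)=W(-h(s)-n)$, where $h$ is continuous and $h(s+1)=h(s)+1$.

Put $\Gamma(s)=(W(s-1),W(s))$ and $\Gamma^+(s)=(W(1-s),W(-s))$. Both are injective holomorphic immersions of $\mathbb C$ in $\mathbb C^2$. Indeed, $\Gamma(s)$ determines the backward orbit and hence $s$, while $\Gamma'(s)=0$ would contradict $W'(s-n)\to a$.

The germs of smooth complex curves in $\mathbb C^2$ form a one-dimensional complex manifold, which is Hausdorff by the identity theorem. Since $\Gamma=\Gamma^+\circ h$ on $\mathbb R$, both maps lift injectively into the same connected component $\mathcal S$. By uniformization, a connected Riemann surface containing a copy of $\mathbb C$ is the plane or the sphere. The sphere is excluded, because $\mathcal S$ has a nonconstant holomorphic map to $\mathbb C^2$.

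Both lifts are therefore onto, and $h$ is affine, so $h(s)=s+h_0$. But $W(s)=W(-s-h_0)$ contradicts $W(s+2\pi i/a)=W(s)+2\pi i$. $\square$

### 3.2. Two auxiliary estimates

A *chord* of a sequence is the affine function through two consecutive terms. Given $0<a_0\le1$, we measure affine functions by $\|\ell\|=|\ell(0)|+|\ell(1)-\ell(0)|/a_0$.

**Lemma 3.3.** *Suppose that the first chord of a complex sequence $(d_n)$ has norm at most $C\eta$. Suppose also that*
$$|\delta^2d_n|\le Ca_0^2e^{-a_0|n|/2}(|d_n|+\eta)$$
*at every interior index where $|d_n|\le(1+a_0|n|)/10$. If $\eta$ is small enough in terms of $C$, then all chords have norm at most $C'\eta$, where $C'$ depends only on $C$.*

*Proof.* The step at $n$ adds $(\delta^2d_n)(\,\cdot-n)$ to the current chord $\ell$. This multiplies $\|\ell\|+\eta$ by at most $1+Ca_0(1+a_0|n|)^2e^{-a_0|n|/2}$. The product of these factors over $\mathbb Z$ is bounded independently of $a_0$. For small $\eta$, the condition on $|d_n|$ persists by induction. $\square$

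Let $E(t)=-2\log\cosh(t/2)$, so that $E''=-e^E/2$. Put
$$W_0(s)=\log(a^2/2)+E(as),\qquad F_0=e^{W_0}=\frac{a^2}{2\cosh^2(as/2)} .$$
For small $a$, Taylor's formula and Lemma 3.3, with $a_0=a$, $\eta=a^2$ and a first index far to the left, give
$$W(s+n)-W_0(s+n)=O\big(a^2(1+a|n|)\big),\qquad |s|\le1/a. \tag{3.2}$$
Hence the series for $b$ converges on this disc, and $B(s)=b(a,s)/a-1$ is analytic there.

**Lemma 3.4.** *Let $h$ be analytic on the rectangle $|\operatorname{Re}(\zeta-s)|\le\frac12$, $-L_1\le\operatorname{Im}(\zeta-s)\le L_2$, where $L_1,L_2\ge1$. Let $M_1,M_2$ bound $|h|$ on its lower and upper sides. Then*
$$|h'(s)|\le C\Big(M_1e^{-2\pi L_1}+M_2e^{-2\pi L_2}+\int_{-L_1}^{L_2}\big|h(s+\tfrac12+i\xi)-h(s-\tfrac12+i\xi)\big|\,e^{-2\pi|\xi|}d\xi\Big).$$

*Proof.* Integrate $\pi^2h(\zeta)/\sin^2\pi(\zeta-s)$ around the rectangle. The residue is $h'(s)$, and the kernel equals $\pi^2/\cosh^2\pi\xi$ on both vertical sides. $\square$

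### 3.3. Estimates in the complex plane

From now on in this section $a$ is small. The poles of $F_0$ nearest to the real axis are $\pm i\pi/a$. We write $x=\operatorname{Re}s$ and $y=\pi/a-|\operatorname{Im}s|$, and put
$$g(r)=\frac{a^2}{2\sinh^2(ar/2)}\le\frac2{r^2}.$$

**Lemma 3.5.** *There are absolute constants $C_1,D_0$ such that, for $x\le5$, $y\ge D_0$ and $r=y/8-x$, the function $\psi=W-W_0$ satisfies*
$$|F_0(s)|\le1.6\,g(r),\qquad|\psi(s)|\le C_1g(r),\qquad|\delta^2\psi(s)|\le C_1\delta^2g(r).$$

*Proof.* With $X=a|x|/2$ and $Y=ay/2\le\pi/2$, we have $|\cosh(as/2)|^2=\sinh^2X+\sin^2Y$. Moreover,
$$\sinh(X+Y/8)\le e^{\pi/16}\sinh X+0.2\sin Y .$$
The Cauchy–Schwarz inequality gives the first bound.

The function $g$ is completely monotone, and
$$\delta^2g\ge g''=3g^2+a^2g,\qquad\sum_{k\ge1}k\,\delta^2g(r+k)=g(r).$$
Since $W_0''=-F_0$ and $F_0''=a^2F_0-3F_0^2$, the residual $R_0=\delta^2W_0+F_0$ satisfies $|R_0|\le C_1(g^2+a^2g)$ for $r\ge2$, with an absolute constant $C_1$. Choose $D_0\ge80$ so that $C_1g(r)\le1/5$ in the region considered.

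On each horizontal half-line, consider the equation
$$\psi(s)=-\sum_{k\ge1}k\,\big[F_0(e^\psi-1)+R_0\big](s-k).$$
If $|\psi|\le C_1g$, the bracket is bounded by $2C_1g^2+C_1(g^2+a^2g)\le C_1\delta^2g$. So the right side preserves this set of functions. It is a contraction with constant $2/3$ for the norm $\sup|\psi|/g$. By Lemma 3.1(ii), its fixed point is $W-W_0$. $\square$

For real $|s|\le2$, summing the last bound gives $\psi(s)-\psi(s-1)=O(a^3)$. Hence
$$W(s+\tfrac12)-W(s-\tfrac12)=-a^2s/2+O(a^3),\qquad |s|\le1,$$
and this vanishes at some real $s_0=O(a)$. Until the end of the section we replace $W$ by $W(\cdot+s_0)$, and translate $B$ accordingly. Define
$$V(s)=W(-s),\qquad\Delta=W-V,\qquad\Theta(s)=\Delta(s)V'(s-1)-\Delta(s-1)V'(s).$$
Then $\Delta(\pm\frac12)=0$ and $B(\frac12)=0$. Since $W$ and $V$ both solve (3.1),
$$\Theta(s+1)-\Theta(s)=-V'e^V(e^\Delta-1-\Delta)(s). \tag{3.3}$$

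**Lemma 3.6.** *There are absolute constants $C,D$ such that $|\Delta(s)|\le Ce^{-3\pi y/2}$ for $|x|\le3$, $y\ge D$.*

*Proof.* Let $D\ge D_0$. For $|x|\le4$ and $y\ge D$, Lemma 3.5 gives $|\Delta|\le C$ and $|\delta^2\Delta|\le CD^{-2}|\Delta|$, with $C$ independent of $D$. Thus the vector
$$\Xi(s)=\big(\Delta(s),\,D(\Delta(s)-\Delta(s-1))\big)$$
satisfies $\Xi(\frac12)=0$ and, for $|x|\le3$,
$$|\Xi|\le CD,\qquad|\Xi(s+1)-\Xi(s)|\le CD^{-1}|\Xi(s)|. \tag{3.4}$$
Let $M$ be the maximum of $|\Xi|e^{3\pi(y-D)/2}$ over $|x|\le3$, $y\ge D$. For $|x|\le\frac12$ and $y\ge D+1$, Lemma 3.4 gives
$$|\Xi'(s)|\le C(D+M/D)e^{-3\pi(y-D)/2}.$$
Integrate from $\frac12$, first horizontally and then vertically. This gives the same bound for $|\Xi|$, with a larger $C$. For large $D$, (3.4) extends it to all of $|x|\le3$, $y\ge D$. Hence $M\le C(D+M/D)$, and it remains to fix $D\ge2C$. $\square$

We now let $a\to0$ near the upper pole, writing $s=i\pi/a+\tau$ with $\tau=x-iy$. By Lemma 3.5 and Montel's theorem, the functions $W(i\pi/a+\tau)$ have limit points $w$ on $x<5$, $y>D$. These satisfy
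$$\delta^2w=-e^w,\qquad w(\tau)=\log(-2/\tau^2)+O(|\tau|^{-2}), \tag{3.5}$$
where the logarithm is real on the negative imaginary axis.

The limit is unique. Indeed, the difference $d$ of two limits satisfies $|\delta^2d|\le3x^{-2}|d|$ far to the left on each horizontal line. Summing twice gives $\sup x^2|d|\le\frac12\sup x^2|d|$ there, so $d=0$.

The functions $V(i\pi/a+\tau)$ tend to $v(\tau)=\overline{w(-\bar\tau)}$. Let $\Delta_0,\Theta_0$ be the limits of $\Delta,\Theta$. They inherit (3.3) and Lemma 3.6.

**Lemma 3.7.** *There is a constant $\kappa>0$ such that $\Theta_0(\tau)e^{2\pi i\tau}=i\kappa+O(e^{-\pi y})$ for $|x|\le3/2$ as $y\to\infty$.*

*Proof.* **Step 1: the size of $w-v$.** The function $h_1=\Theta_0e^{2\pi i\tau}$ is $O(e^{\pi y/2})$, and by (3.3) its unit increments are $O(e^{-\pi y})$. Apply Lemma 3.4 with a fixed upper side and the lower side tending to infinity. This gives $h_1'=O(e^{-\pi y})$. Hence $h_1=\omega+O(e^{-\pi y})$ for some $\omega\in\mathbb C$.

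By (3.5) and Cauchy's estimate, $v'=-2/\tau+O(|\tau|^{-2})$. The quotient $\alpha=\Delta_0/v'$ satisfies
$$\alpha(\tau)-\alpha(\tau-1)=\frac{\Theta_0(\tau)}{v'(\tau)v'(\tau-1)} .$$
So $h_2=\alpha e^{2\pi i\tau}-\omega\tau^3/12$ has unit increments $O(|\omega|y+y^2e^{-\pi y})$. The same use of Lemma 3.4, followed by integration, gives $h_2=O(|\omega|y^2+1)$ for $|x|\le1$. Therefore
$$e^{w(-iy)}-e^{v(-iy)}=e^{-2\pi y}\Big(\frac\omega3+O\big(|\omega|y^{-1}+y^{-3}\big)\Big). \tag{3.6}$$
Using the recurrence and Cauchy's estimate, we also get $\Delta_0,\Delta_0'=O(y^2e^{-2\pi y})$ for $|x|\le2$.

**Step 2: a convolution equation.** For $x<0$ put $F_y(x)=e^{w(x-iy)}$ and $Q_y(x)=w'(x-iy)$. For $x>0$ use $v$ in place of $w$. Then
$$F_y=-2\tau^{-2}+O(|\tau|^{-4}),\qquad Q_y=-2\tau^{-1}+O(|\tau|^{-2}).$$
Let $R_y$ denote either family, and put $J(y)=R_y(0-)-R_y(0+)$. Define
$$\widehat R_y(k)=\frac1{2\pi}\int R_y(x)e^{ikx}dx,\qquad k\ne0,$$
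as an improper integral if necessary. For $y\ge y_0$, these transforms are bounded uniformly and in $L^2$. Cauchy's theorem on the two sides of the imaginary axis gives
$$\frac d{dy}\big(e^{ky}\widehat R_y(k)\big)=-\frac i{2\pi}e^{ky}J(y),\qquad J(y)=O(y^2e^{-2\pi y}). \tag{3.7}$$
So for $k<2\pi$ the limits $\varphi(k)=\lim e^{ky}\widehat F_y(k)$ and $\chi(k)=\lim e^{ky}\widehat Q_y(k)$ exist. Both vanish for $k<0$.

Fix $0<\nu<2\pi$. Integrate (3.7) over $(y,\infty)$ when $k<\nu$, and over $(y_0,y)$ when $k>\nu$. This yields
$$\widehat F_y=e^{-ky}\varphi\,1_{(0,\nu)}+O(e^{-\nu y}),\qquad\widehat Q_y=e^{-ky}\chi\,1_{(0,\nu)}+O(e^{-\nu y})\qquad\text{in }L^2(dk).$$
Consequently $e^{ky}(\widehat Q_y*\widehat F_y)(k)\to(\chi*\varphi)(k)$ for $0<k<\nu$.

We have $F_y'=Q_yF_y$ for $x\ne0$. We also have $\delta^2Q_y=-Q_yF_y$, up to an error $O(e^{-\nu y})$ supported in $[-1,1]$. Take transforms, multiply by $e^{ky}$, and let $y\to\infty$. We obtain
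$$-ik\varphi=\chi*\varphi=4\sin^2(k/2)\,\chi .$$
Since $\nu$ was arbitrary,
$$k\varphi(k)=\int_0^k\frac{\xi\,\varphi(\xi)\,\varphi(k-\xi)}{4\sin^2(\xi/2)}\,d\xi,\qquad0<k<2\pi. \tag{3.8}$$

**Step 3: positivity.** The function $\varphi$ is continuous on $(0,2\pi)$, and it is real because $F_y(-x)=\overline{F_y(x)}$. The transform of $-2\tau^{-2}$ is $2ke^{-ky}$ for $k>0$. Taking $y=1/k$ and using (3.7), we find $\varphi(k)=2k+O(k^3)$ as $k\to0+$. By (3.8), $\varphi$ cannot have a first zero, so $\varphi>0$ on $(0,2\pi)$.

The part $1\le\xi\le2$ of the integral shows that $\varphi$ is bounded below by a positive constant on $[3,2\pi)$. The part $k-1\le\xi\le k$ then gives, with some $c_1>0$,
$$\varphi(k)\ge c_1\int_{k-1}^k\frac{k-\xi}{(2\pi-\xi)^2}\,d\xi\to\infty\qquad(k\to2\pi-).$$
On the other hand, (3.6) and (3.7) give
$$\varphi(k)=\frac{-i\omega}{6\pi(2\pi-k)}+O\Big(1+|\omega|\log\frac1{2\pi-k}\Big).$$
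Hence $\omega\ne0$, and $\kappa=-i\omega$ is real and positive. $\square$

The number $\kappa$ is the constant that Lazutkin introduced for the standard map. Its computed value is about $1118.83$ [10, 13]. Our proofs use only $\kappa>0$.

### 3.4. The change of slope

**Theorem 3.1.** *Let $\varepsilon(a)=2\kappa a^{-2}e^{-2\pi^2/a}$. As $a\to0$, uniformly for $|\operatorname{Im}s|\le2$,*
$$B(s)=\varepsilon(a)\big(\sin2\pi s+o(1)\big).$$

*Proof.* The translation by $s_0=O(a)$ does not affect the statement. Let $|x|\le\frac12$ and $\operatorname{Im}s=3$. By Lemma 3.6, we may apply Lemma 3.3 to $\Delta(s+n)$, $n\ge-1$, with $\eta=a^{-1}e^{-3\pi^2/(2a)}$. It gives $\Delta(s+n)=O(\eta(1+a|n|))$.

By Lemma 3.5, $e^{V(s+n)}=O(a^2e^{-an})$, while $V'(s+n)$ is $O(a)$ and tends to $-a$ exponentially. Hence $\Theta(s+n)\to a(b-a)$. Summing (3.3), we get
$$a^2B(s)=\Theta(s)+O(e^{-3\pi^2/a}). \tag{3.9}$$

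For $k\ge1$, let $I_k(\xi)$ be the integral of $\Theta(s)e^{2\pi iks}$ from $-\frac12+i\xi$ to $\frac12+i\xi$. By (3.3) and Lemma 3.6,
$$I_k(\xi)=O(e^{-2\pi k\xi}),\qquad I_k'(\xi)=O\big(e^{-2\pi k\xi}e^{-3\pi(\pi/a-\xi)}\big)$$
for $3\le\xi\le\pi/a-D-1$. Integration from the upper end gives
$$I_k(3)=O(e^{-6\pi k}e^{-3\pi^2/a}),\qquad k\ge2. \tag{3.10}$$
For $k=1$ and each fixed large $y$, integration gives
$$e^{2\pi^2/a}I_1(3)=\int_{-1/2-iy}^{1/2-iy}\Theta(i\pi/a+\tau)e^{2\pi i\tau}d\tau+O(e^{-\pi y}).$$
Let $a\to0$ and then $y\to\infty$. By Lemma 3.7, $e^{2\pi^2/a}I_1(3)\to i\kappa$.

Write $a^2B=\sum_kB_ke^{-2\pi iks}$, where $B_{-k}=\overline{B_k}$. By (3.9), $B_1=(i\kappa+o(1))e^{-2\pi^2/a}$, and $B_k$ obeys the bound (3.10) for $k\ge2$. This proves the formula up to an additive constant. That constant is $o(\varepsilon(a))$ because $B(\frac12)=0$. $\square$

## 4. The number of positive solutions

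### 4.1. The shooting function

Solve $\delta^2x_n=-(x_n)_+^p$ for all $n\ge1$, with $x_0=0$ and $x_1=A>0$. Define $M$ by $A^2=2M^{p+1}/(p+1)$, and put $x_n=M(1+u_n/p)$ and $a=pA/M$. Then
$$\delta^2u_n=-a^2f(u_n),\qquad f(u)=\frac{p+1}{2p}\Big(1+\frac up\Big)_+^p,\qquad u_0=-p,\quad u_1=-p+a. \tag{4.1}$$
The map $A\mapsto a$ is an increasing bijection of $(0,\infty)$. Put $P=p+\log4$, and use $c=P/a$ as the parameter. The first chord is then $a(n-c)+\log4$.

The sequence $u_n$ is concave, returns to or below $-p$, and is affine from then on. Let $T(c)$ be the point where its final chord equals $-p$. Positive solutions of (1.3) correspond bijectively to the roots of $T(c)=N$, or equivalently of $u_N=-p$.

**Lemma 4.1.** *Let $N\to\infty$ with $p/N\to0$ and $15p^3\ge N^2$. There is a constant $C_0$ such that all roots of $T(c)=N$ lie in $[N/C_0,C_0N]$. For any such fixed $C_0$, uniformly for integers $j$ in this interval, and with $\varepsilon_j=\varepsilon(P/j)$,*
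$$T(c)=2c+j\varepsilon_j\sin2\pi c+o(1+j\varepsilon_j)\qquad\text{in }C^2[j-1,j+1]. \tag{4.2}$$

*Proof.* For a solution, in the notation of Lemma 2.1,
$$a=p\,r^{(p-1)/(p+1)}\Big(\frac{2t}{p+1}\Big)^{1/(p+1)} .$$
That lemma gives $r\asymp1/N$ and $|\log t|=O(\log N)=o(p)$. So $a\asymp p/N$ and $c\asymp N$.

Now fix $j\asymp N$ and put $a_0=P/j$. Then $a_0\to0$ and $1/p=O(a_0^2)$. Let $L=\log^2N$ and $m=\lceil L/a_0\rceil=o(N)$. Call a quantity *negligible* if it is $O(N^{-k})$ for every $k$. Shift the index so that $j$ becomes $0$. The first chord is then $t_n+\log4$, where $t_n=an+\sigma$ and $\sigma=a(j-c)$.

**Step 1: the window $|n|\le m$.** Regard $a$ and $\sigma$ as independent complex variables with $|a-a_0|\le a_0/10$ and $|\sigma|\le1$. Start the recurrence at $-m$, with a chord within distance $a_0^2$ of $t_n+\log4$, and run it up to $m$.

In the region $|u-E(t_n)|\le(1+a_0|n|)/5$ we have $u=O(L)$. There $f$ continues analytically, and
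$$|f(u)-\tfrac12e^u|\le Cp^{-1}e^{-a_0|n|/2},\qquad|f'(u)|+|e^u|\le Ce^{-a_0|n|/2}. \tag{4.3}$$
The sequence $E(t_n)$ satisfies $\delta^2u=-a^2e^u/2$ with error $O(a_0^4e^{-a_0|n|/2})$. Its first and last chords differ negligibly from $t_n+\log4$ and $-t_n+\log4$. So Lemma 3.3 applies to $u_n-E(t_n)$ with $\eta=a_0^2$. The last chord of $u_n$ is therefore
$$-(1+\beta)t_n+\log4+\gamma,\qquad\beta,\gamma=O(a_0^2), \tag{4.4}$$
where $\beta$ and $\gamma$ are analytic in all the data. We write $\beta(a,\sigma)$ and $\gamma(a,\sigma)$ when the starting chord is exactly $t_n+\log4$.

**Step 2: the steps outside the window.** For real $c\in[j-1,j+1]$, the orbit (4.1) becomes affine within $O(N)$ steps. Outside the window it satisfies $u_n\le-L/2$ by concavity, so $f,f',f''$ are negligible there. Each of these steps, as a map on $a$ and the current chord, differs from the identity by a negligible amount in $C^2$. The same then holds for their compositions before and after the window.

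By Cauchy's estimate, the window map has derivatives of order at most three bounded by a power of $N$. Hence, up to a negligible error in $C^2$,
$$T(c)=c+\frac{c+\gamma/a}{1+\beta}, \tag{4.5}$$
with $\beta,\gamma$ evaluated at $a=P/c$ and $\sigma=a(j-c)$.

**Step 3: comparison with Section 3.** Put $R(s)=\beta(a_0,a_0s)-B(s)$, where $B$ belongs to the untranslated function $W_{a_0}$. Compare $u_n$ with $W_{a_0}(s+n)-\log(a_0^2/2)$. Their chords at $-m$ differ negligibly, and the slope of the second sequence changes negligibly beyond $m$. By (3.2), (4.3) and Lemma 3.3, $R=O(1/p)$ for $|s|\le1/a_0$.

Next compare the window orbit for $s+1$ with the one for $s$, shifted by one index. They obey the same recurrence, and their chords at the start differ negligibly. By Lemma 3.3, $R(s+1)-R(s)$ is negligible. Lemma 3.4 with $L_1=L_2=1/(2a_0)$ now gives, for $|s|\le2$,
$$R'(s)=O(p^{-1}e^{-\pi/a_0})+O(N^{-2})=o(1/N).$$

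For real $|s|\le1$, Step 1 gives $u_1-u_{-1}=-a_0^2s+O(a_0^3)$. This vanishes at some $s=O(a_0)$, where the window orbit is symmetric and $\beta=0$. At this point $R=o(\varepsilon_j)$ by Theorem 3.1. It follows that
$$\beta(a_0,a_0s)=\varepsilon_j\sin2\pi s+o(\varepsilon_j+1/N),\qquad|s|\le2 .$$

Finally, let $c$ be complex with $|c-j|\le2$. Then $a=a_0(1+O(1/N))$, so (4.4) and Cauchy's estimate give
$$\beta(a,\sigma)=\beta\big(a_0,a_0(j-c)\big)+O(a_0^2/N).$$
Also $\gamma/a=O(a_0)$. So the right side of (4.5) has the expansion (4.2) uniformly on this disc. Cauchy's estimate gives it in $C^2[j-1,j+1]$. $\square$

### 4.2. Multiplicity theorem

Define
$$\Lambda=\frac{\pi\kappa}4\,\frac{N^3}{p^2}\,e^{-\pi^2N/p}.$$
Let $\lambda_N=1$ for odd $N$, and $\lambda_N=1/\max_{\theta>0}(-\theta^{-1}\sin\theta)=4.603\ldots$ for even $N$. Put
$$z_N=\log N+2\log\log N+\log\frac{\kappa}{4\pi^3\lambda_N}.$$

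**Theorem 4.1.** *For every $\eta>0$ there is $N_0$ such that, for all $N\ge N_0$ and all $p>1$,*
$$Z(N,p)=1\ \text{ if }\ p\le\frac{\pi^2N}{z_N+\eta},\qquad Z(N,p)\ge3\ \text{ if }\ p\ge\frac{\pi^2N}{z_N-\eta}. \tag{4.6}$$
*Moreover, the following hold along any sequence of pairs $(N,p)$ with $N\to\infty$ and $p>1$.*

*(i) Suppose that $p/N\to0$, $\Lambda\to\lambda<\infty$ and $N$ has fixed parity. If all real roots of*
$$\theta+(-1)^N\lambda\sin\theta=0 \tag{4.7}$$
*are simple, then $Z(N,p)$ eventually equals their number.*

*(ii) If $p/N\to0$ and $\Lambda\to\infty$, then $Z(N,p)\sim2\Lambda/\pi$.*

*(iii) If $\liminf p/N>0$, then $Z(N,p)\to\infty$.*

*Proof.* We may pass to subsequences throughout.

**Reduction for (i) and (ii).** If $15p^3\le N^2$, then $\Lambda\to0$ and $Z=1$ by Theorem 2.1. So assume the hypotheses of Lemma 4.1, take $C_0\ge4$, and put $\bar a=2p/N$.

For $j\asymp N$ we have $1+j\varepsilon_j=o(N\bar a^2)$. By (4.2), all roots therefore satisfy $|c-N/2|\le N\bar a^2$. For $j$ within distance $1$ of this range,
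$$\frac{2\pi^2j}P=\frac{\pi^2N}p+O(\bar a+N/p^2)=\frac{\pi^2N}p+o(1),$$
and so $\pi j\varepsilon_j=(1+o(1))\Lambda$. With $\theta=2\pi(c-N/2)$ we obtain
$$\pi\big(T(c)-N\big)=\theta+(-1)^N\Lambda\sin\theta+o(1+\Lambda). \tag{4.8}$$
This holds uniformly in $C^2$ for $|\theta|\le2\pi N\bar a^2$, a range that is large compared with $1+\Lambda$. Assertion (i) follows.

**Proof of (ii).** Divide (4.8) by $\Lambda$, and fix a small $\rho>0$. For large $N$ there are no roots with $|\theta|\ge(1+\rho)\Lambda$. In $|\theta|\le(1-\rho)\Lambda$ there is exactly one root between any two consecutive extrema of $\sin\theta$.

On each interval of length $\pi/2$ centred at a multiple of $\pi/2$, either the first or the second derivative does not vanish. Such an interval contains at most two roots, so the remaining range contributes $O(\rho\Lambda+1)$ roots. Letting $\rho\to0$ gives (ii).

**Proof of (iii).** By Example 1.2 we may assume that $2p/N\to a_*\in(0,14]$. Fix $a>a_*/2$ and $s\in[0,1]$. Take integers $j$ with $P/j\to a$, and put $c=j-s$.

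The orbit lies below its first chord, and $f(u)\le e^u$. Hence $u_{j+n}$ differs from that chord by $O(e^{an/2})$ for $n\le0$, uniformly in $N$. Lemma 3.1(ii) then gives
$$u_{j+n}+\log(a^2/2)\to W_a(s+n)\qquad\text{for each }n .$$
By concavity, $u_{j+n}$ lies below a fixed decreasing affine function of $n$. So its increments converge as $n\to+\infty$ uniformly in $N$, and $u_N=-(b(a,s)+o(1))(N-j)$. Thus
$$\frac{u_N+p}N\to\frac{a_*}2-b(a,s)\Big(1-\frac{a_*}{2a}\Big). \tag{4.9}$$

By Lemma 3.2, this limit is nonzero for $a=a_*$ and some $s=s_1$. It keeps its sign for $a$ near $a_*$. By Lemma 3.1(iii), for each $a$ there is $s_2$ with $b(a,s_2)=a$, and there the limit is $a_*-a$. Choose $a$ near $a_*$ so that these two signs are opposite.

Then $u_N+p$ has a zero with $c\in[j-1,j]$ for large $N$. The same is true with $j+2,j+4,\dots,j+2k$ in place of $j$, for any fixed $k$. This proves (iii).

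**Proof of (4.6).** With $z=\pi^2N/p$ we have $\Lambda=\kappa Nz^2e^{-z}/(4\pi^3)$. This decreases for $z\ge2$, and it equals $(1+o(1))\lambda_Ne^{\mp\eta}$ at $z=z_N\pm\eta$. Suppose that (4.6) fails along a sequence with $N\to\infty$. We may assume that the parity is fixed, and that $\Lambda$ and $p/N$ converge in $[0,\infty]$.

If $z\ge z_N+\eta$, then $p/N\to0$ and $\Lambda\to\lambda<\lambda_N$. In this case (4.7) has only the simple root $0$, and (i) gives $Z=1$.

If $z\le z_N-\eta$, then either (ii) or (iii) applies, or else $p/N\to0$ and $\Lambda\to\lambda\in(\lambda_N,\infty)$. In the last case the left side of (4.7) changes sign at least three times, and (4.8) gives $Z\ge3$. Each case is a contradiction. $\square$

### 4.3. Example

**Example 4.1.** *Let $p=\gamma N/\log N$ with $\gamma>0$ fixed.*

Here $\Lambda=\frac{\pi\kappa}{4\gamma^2}N^{1-\pi^2/\gamma}\log^2N$. For $\gamma<\pi^2$, the positive solution is unique on all sufficiently fine meshes. For $\gamma\ge\pi^2$,
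$$Z(N,p)\sim\frac{\kappa}{2\gamma^2}\,N^{1-\pi^2/\gamma}\log^2N .$$
Thus the condition $ph\to0$ does not prevent an unbounded number of spurious solutions.

## 5. Conclusions

The scheme (1.2) has a unique positive solution on every uniform mesh exactly when $1<p\le3$. In this range the uniqueness domain is the whole positive cone, and a globally convergent iteration supplies starting points for Newton-like methods.

For large $N$, uniqueness is lost at $p=\pi^2N/(z_N+o(1))$. Near this value the solutions are counted by the scalar equation (4.7), provided its roots are simple. Beyond it their number is asymptotic to $2\Lambda/\pi$, as long as $p=o(N)$ and $\Lambda\to\infty$. Theorem 4.1 is asymptotic: it gives no explicit $N_0$, and it does not describe the order of the bifurcations inside the $o(1)$ window.
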